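# Generic Necessity of Second-Order Sufficient Conditions in Optimal Control under Hölder Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Bolza problem with uniformly bounded compact control sets of arbitrary shape and finitely many endpoint constraints. The dynamics and the running cost are measurable in time and, together with their state derivatives, locally Lipschitz in state and control. We add to the cost a term linear in the control, with a coefficient of class $C^\alpha$, $\alpha<1$, and we perturb finitely many constants. For a prevalent coefficient and almost all values of the constants, all normal Pontryagin extremals are isolated and nondegenerate. At each of them, local optimality in $L^1$, nonnegativity of a second variation, its coercivity, and quadratic growth are equivalent. Without equality constraints this covers every local minimizer, and a feasible problem has exactly one solution, although no convexity is assumed. The result is false for Lipschitz perturbations.

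**Résumé**

Nécessité générique des conditions suffisantes du second ordre sous des perturbations höldériennes. Nous étudions un problème de Bolza dont les ensembles de contrôles sont compacts et uniformément bornés. Sous des hypothèses de régularité en l'état et le contrôle, pour presque toute perturbation linéaire de classe $C^\alpha$, $\alpha<1$, du coût et presque toutes les données aux bords, les extrémales normales sont isolées et non dégénérées. Leur optimalité locale dans $L^1$ équivaut alors à une condition suffisante du second ordre. Le résultat est faux pour les perturbations lipschitziennes.

## 1 Introduction

We ask whether the minimizers of a typical optimal control problem satisfy a second-order sufficient condition. Consider the family of problems

$$\text{Minimize } J(u):=\varphi(x(1))+\langle b,x(1)\rangle+\int_0^1\big(\ell(t,x(t),u(t))+\langle a(t)+c,u(t)\rangle\big)dt, \tag{P}$$

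where $x\colon[0,1]\to\mathbb R^n$ is absolutely continuous, $u\colon[0,1]\to\mathbb R^m$ is measurable, and

$$\dot x(t)=f(t,x(t),u(t)),\quad u(t)\in U(t)\quad\text{a.e.},\qquad x(0)=x_0, \tag{1}$$

$$\psi_i(x(1))\le e_i\quad(i\in I_1),\qquad \psi_i(x(1))=e_i\quad(i\in I_2). \tag{2}$$

The data $f,\ell,\varphi,\psi_i,U$ are fixed, and $I=I_1\cup I_2$ is finite, possibly empty. The function $a$ and the vector $\pi=(x_0,b,c,e)$ are parameters. We write $\mathcal U$ for the set of measurable selections of $U$. A solution $(x,u)=(x_u,u)$ of (1) is a *process*. It is *feasible* if (2) holds.

**Definition 1.1** *A feasible process $(\bar x,\bar u)$ is a* local minimizer *if $J(u)\ge J(\bar u)$ for all feasible processes with $\|u-\bar u\|_1$ small. It has* quadratic growth *if, for some $\gamma>0$,*
$$J(u)\ge J(\bar u)+\gamma\|u-\bar u\|_1^2$$
*for all feasible processes with $\|x-\bar x\|_\infty$ small.*

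Quadratic growth implies strict local optimality in the strong, $L^1$ and weak senses.

Hoehener [11] obtained sufficient conditions for measurable controls and time-measurable data. There the curvature of a smooth boundary $\partial U(t)$ replaces the Legendre-Clebsch condition. Piecewise regular extremals are treated in [1], [15], and an abstract curvature functional is used in [6]. Even a no-gap pair of conditions leaves the degenerate case undecided. In smooth or semialgebraic finite-dimensional optimization, that case is absent for almost every linear perturbation [18], [9]. In optimal control there is an obstruction: singular arcs and chattering can survive all small smooth perturbations, see [13] and Example 1.

The generic results closest to ours are the following.

- Zaslavski [20] proves generic well-posedness without convexity.
- Domínguez Corella and Wachsmuth [8] show that a residual set of bounded linear perturbations gives an affine problem a strict bang-bang global minimizer.
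- Bressan, Mazzola and Nguyen [3] describe the conjugate points of generic control-affine problems with unconstrained controls and a uniformly convex running cost.

The first two results concern global minimizers and give no second-order information. In the third, the maximized Hamiltonian is smooth.

We show that the obstruction disappears for typical perturbations in any Hölder class below Lipschitz. The maximum principle then generates a flow of homeomorphisms, whatever the shape of $U(t)$ (Theorem 3.1). For almost every $\pi$ the problem behaves like a Morse function: all its normal extremals are nondegenerate, and the second-order necessary and sufficient conditions coincide (Theorem 3.2). The range of Hölder exponents is optimal (Theorem 3.3).

That a prevalent path can regularize a differential equation is an idea of Galeati and Gubinelli [10], following [7], [4]. Here the path enters only through the choice of the control, the vector field is in general discontinuous, and the path may be almost Lipschitz. These features are handled by a Harnack inequality for the averaged curvature of the maximized Hamiltonian.

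## 2 Notations and assumptions

$B_R$ is the ball of radius $R$ about the origin, $|T|$ is the length of an interval $T$, and $C$ denotes constants that may change from line to line. We assume:

(A1) $U$ is measurable, with nonempty compact values contained in a fixed ball.

(A2) (a) $f$ and $\ell$ are measurable in $t$ and differentiable in $x$. On bounded sets of $(x,u)$, the maps $f,\ell,f_x,\ell_x$ are bounded and Lipschitz in $(x,u)$, uniformly in $t$.

(b) $|f(t,x,u)|\le C(1+|x|)$ for all $t$, $x$ and $u\in U(t)$.

(A3) $\varphi$ and the $\psi_i$ are of class $C^2$.

The space $X$ is either $C^\alpha([0,1];\mathbb R^m)$ with $0\le\alpha<1$, or $L^\infty([0,1];\mathbb R^m)$, in which case we set $\alpha=0$. A Borel subset of $X$ is *prevalent* if some compactly supported probability measure gives full mass to each of its translates. Prevalent sets are dense and stable under countable intersections [12].

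Put $z=(x,p)$ and $w=(z,c)\in\mathbb R^N$, where $N=2n+m$. Define
$$h(t,w,u):=\langle p,f(t,x,u)\rangle-\ell(t,x,u)-\langle c,u\rangle,\qquad H(t,w):=\max_{u\in U(t)}h(t,w,u),$$
and let $S(t,w)$ be the set of maximizers. A superscript $a$ means that $c$ is replaced by $c+a(t)$. For instance, $H^a(t,z,c)=H(t,z,c+a(t))$. The gradient $h_w=(h_x,f,-u)$ does not depend on $c$. Let $\mathbb J(\zeta_x,\zeta_p,\zeta_c):=(\zeta_p,-\zeta_x,0)$.

Linear differential equations whose coefficients are finite nonatomic measures are understood in integral form. Their Cauchy problems have unique solutions, which are continuous and of bounded variation. Gronwall's lemma and the product rule apply to them.

## 3 Main results

The normal form of the maximum principle is the system
$$\dot w(t)=\mathbb J\,h_w(t,w(t),u(t)),\qquad u(t)\in S^a(t,w(t))\quad\text{a.e.} \tag{3}$$
Given a solution $(\bar w,\bar u)$, write $[t]$ for $(t,\bar w(t),\bar u(t))$ and set
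$$R_\tau(t,\zeta):=\tau^{-2}\big(H^a(t,\bar w(t)+\tau\zeta)-H^a(t,\bar w(t))-\tau\langle h_w[t],\zeta\rangle\big).$$
A finite nonatomic measure $M$ on $[0,1]$, with values in the symmetric $N\times N$ matrices, is the *curvature measure* of this solution if
$$\lim_{\tau\to0+}\int_T R_\tau(t,\zeta)\,dt=\tfrac12M(T)\zeta\zeta\qquad\text{for all intervals }T\text{ and all }\zeta\in\mathbb R^N. \tag{4}$$

**Theorem 3.1** *Assume (A1), (A2). There is a prevalent set $\mathcal A\subset X$, depending only on $f,\ell,U$, such that for every $a\in\mathcal A$:*

1. *Along every Lipschitz curve $w(\cdot)$, the set $S^a(t,w(t))$ is a singleton for a.e. $t$.*
2. *For every $w_0\in\mathbb R^N$, system (3) has exactly one solution $Z(\cdot,w_0)$ starting at $w_0$. Each $Z(t,\cdot)$ is a homeomorphism of $\mathbb R^N$ and belongs to $W^{1,r}_{\rm loc}$ for all $r<\infty$.*
3. *For a.e. $w_0$ this solution has a curvature measure $M$, and $Z(t,\cdot)$ is differentiable at $w_0$, uniformly in $t$. The derivative $W(t)$ solves $dW=\mathbb JMW$, $W(0)=\mathrm{Id}$.*

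An *extremal* of (P) is a solution $(\bar w,\bar u)$ of (3), with $\bar w=(\bar x,\bar p,c)$ and $(\bar x,\bar u)$ feasible, together with $\lambda\in\mathbb R^I$ such that
$$-\bar p(1)=b+\nabla\Phi(\bar x(1)),\qquad\Phi:=\varphi+\sum_{i\in I}\lambda_i\psi_i.$$
We require $\lambda_i\ge0$ on $I_1$, and $\lambda_i=0$ outside the active set $A:=\{i\mid\psi_i(\bar x(1))=e_i\}$. Thus extremals are normal by definition. Write $\Phi'':=\Phi''(\bar x(1))$, and let $\Psi$ be the matrix with rows $\psi_i'(\bar x(1))$, $i\in A$.

Suppose that the extremal has a curvature measure. Its block $M_{pp}$ is positive semidefinite, because $H$ is convex in $p$. Let $\mathcal Q$ be the Hilbert space $L^2(M_{pp})$, with $\|q\|^2=\int M_{pp}qq$. Continuous functions are dense in it. To $q\in\mathcal Q$ associate the solution of
$$dy=M_{px}y+M_{pp}q,\qquad y(0)=0. \tag{5}$$
The *second variation* and the *critical subspace* are
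$$\Omega(q):=\Phi''y(1)y(1)+\int_0^1\big(M_{pp}qq-M_{xx}yy\big),\qquad\mathcal C:=\{q\in\mathcal Q\mid\Psi y(1)=0\}.$$
The extremal is *nondegenerate* if it has a curvature measure, $\lambda_i>0$ for $i\in A\cap I_1$, and the Jacobi system formed by (5) and
$$-dq=M_{xx}y+M_{xp}q,\qquad -q(1)=\Phi''y(1)+\Psi^T\nu,\qquad\Psi y(1)=0 \tag{6}$$
has only the solution $(y,q,\nu)=0$. Then $\Omega|_{\mathcal C}$ has trivial kernel and finite Morse index (Lemma 5.1).

**Theorem 3.2** *Assume (A1)-(A3) and let $a\in\mathcal A$. For Lebesgue almost every $\pi=(x_0,b,c,e)$ the following holds.*

1. *Every extremal is nondegenerate. For each $R$, only finitely many extremals satisfy $|\lambda|\le R$. If $I=\emptyset$, the number of extremals is finite and odd.*
2. *For every extremal, these statements are equivalent:*
   - *(a) $(\bar x,\bar u)$ is a local minimizer;*
   - *(b) $\Omega\ge0$ on $\mathcal C$;*
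   - *(c) there is $\gamma>0$ such that $\Omega(q)\ge\gamma\|q\|^2$ on $\mathcal C$;*
   - *(d) $(\bar x,\bar u)$ has quadratic growth.*
3. *If $I_2=\emptyset$, then every local minimizer comes from an extremal, and (P), if feasible, has exactly one global minimizer.*

**Theorem 3.3** *Let $n=m=1$, $f=u$, $U=[-1,1]$, $I=\emptyset$, $\varphi=x^2/2$ and $\ell=a_*(t)u$, where*
$$a_*(t):=\sum_{j\ge1}j^{-1/2}\operatorname{dist}\big(t,2^{-j^2}\mathbb Z\big)\in\bigcap_{\alpha<1}C^\alpha.$$
*For every Lipschitz function $a$ there is a set of $\pi$ of positive measure for which (P) has a global minimizer without quadratic growth.*

**Remark 1** Suppose that $h$ is affine in $u$. Then $H(t,z,\cdot)$ is, up to translation, reflection and an additive constant, the support function of $U(t)$. If $U(t)$ is convex with a smooth, positively curved boundary and $h^a_u\ne0$, its Hessian is $|h^a_u|^{-1}$ times the matrix of radii of curvature. So $\Omega$ is a dual version of the form in [11, (4)]. For $U=[-1,1]$, the block $M_{cc}$ is twice the local time at zero of the switching function, and no condition on the number of switchings appears.

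**Remark 2** If $I_2\neq\emptyset$, Theorem 3.2 says nothing about minimizers having only abnormal multipliers. The abnormal maximum principle does not involve the cost. Nor does the theorem classify minimizers that are local only in the $L^\infty$ norm of the control, since these need not satisfy (3).

**Example 1** Let $f=u$, $U=[-1,1]$, $\ell=x^2$, $\varphi=0$ and $I=\emptyset$. If $\pi$ and $\|a\|_{C^2}$ are small, the unique minimizer follows the singular arc $x=\dot a/2$ on a middle interval. Rapid oscillations of the control on this arc rule out quadratic growth, and the problem with $U=\{-1,1\}$ has no solution. By Theorem 3.2, both problems have a unique solution, with quadratic growth, for prevalent $a\in C^\alpha$ and a.e. $\pi$. We do not know the exact regularity threshold for data that are smooth in time.

## 4 Proof of Theorem 3.1

By (A2) and Gronwall's lemma, solutions of (3) that meet a given bounded set at some time stay in a bounded set, independently of $a$. We may therefore multiply $\langle p,f\rangle-\ell$ by a smooth cut-off in $z$ equal to one on $B_k$, prove the theorem for each integer $k$, and intersect the resulting prevalent sets.

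So assume that, for the controls under consideration, $|h_w|\le L$ and $h_w$ is $L$-Lipschitz in $(z,u)$. Then $H+\frac L2|w|^2$ is convex in $w$, and $h_w(t,w,u)+Lw$ is a subgradient of it whenever $u\in S(t,w)$.

### 4.1 Estimates for the maximized Hamiltonian

Let $\eta_\varepsilon$ be the standard mollifier on $\mathbb R^N$. Set
$$H_\varepsilon:=H*\eta_\varepsilon,\qquad\kappa_\varepsilon:=\Delta_cH_\varepsilon\ge0,$$
$$\omega_\rho(t,w):=\operatorname{diam}\{h_w(t,w',u)\mid|w'-w|\le\rho,\ u\in S(t,w')\}.$$

**Lemma 4.1** *Let $F$ be convex on $\mathbb R^N$, $\xi\in\partial F(w)$, $\xi'\in\partial F(w')$ and $|w'-w|\le\rho$. Then $|\xi'-\xi|\le C\rho\,(\Delta F*\eta_{8\rho})(w)$.*

*Proof.* We may assume $w=0$, $\xi=0$ and $F(0)=0$. Then $0\le F(v)\le\langle\nabla F(v),v\rangle$ a.e. We have $\nabla\eta_{8\rho}(v)=-k(v)v$, where $k\ge0$ and $k\ge C^{-1}\rho^{-N-2}$ on $B_{4\rho}$. Hence
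$$\int_{B_{4\rho}}F\le C\rho^{N+2}(\Delta F*\eta_{8\rho})(0).$$
By convexity and Jensen's inequality, $\rho|\xi'|\le\sup_{B_{2\rho}}F\le C\rho^{-N}\int_{B_{4\rho}}F$. ∎

**Lemma 4.2** *There is $C_0\ge1$, independent of $t,\varepsilon,\rho$, such that*
$$\|D_w\nabla_cH_\varepsilon\|\le C_0\kappa_\varepsilon,\qquad\|D^2_wH_\varepsilon\|\le C_0(1+\kappa_\varepsilon),\qquad\omega_\rho\le C_0\rho(1+\kappa_{8\rho}).$$

*Proof.* Fix $t$. By semiconvexity, $\nabla H\in BV_{\rm loc}$. At points of differentiability, $\nabla H=h_w(t,w,-\nabla_cH)$. For two such points it follows that
$$|\nabla H(w')-\nabla H(w)|\le L|z'-z|+L|\nabla_cH(w')-\nabla_cH(w)|.$$
Difference quotients in the coordinate directions give the inequalities of measures
$$|\partial_{c_i}\nabla H|\le L|\partial_{c_i}\nabla_cH|\le L\,\Delta_cH,\qquad|\partial_{z_i}\nabla H|\le L\,dw+L|\partial_{z_i}\nabla_cH|.$$
Here we used that $H$ is convex in $c$. By symmetry of second derivatives, the first inequality bounds the last term of the second by $C\Delta_cH$. Convolution yields the first two claims. The third follows from the second and Lemma 4.1. ∎

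**Lemma 4.3** *Let $(\bar w,\bar u)$ have curvature measure $M$. Let measurable functions $\zeta_\tau$ converge uniformly to a continuous $\zeta$ as $\tau\to0+$. Then*
$$\int_0^1R_\tau(t,\zeta_\tau(t))\,dt\to\frac12\int_0^1M\zeta\zeta. \tag{7}$$
*If $u_\tau$ is a measurable selection of $S^a(t,\bar w+\tau\zeta_\tau)$, then*
$$g_\tau:=\tau^{-1}\big(h_w(t,\bar w+\tau\zeta_\tau,u_\tau)-h_w[t]\big)$$
*is bounded in $L^1$, and $\int_0^tg_\tau\to\int_0^tM\zeta$ uniformly in $t$.*

*Proof.* The functions $\tilde R_\tau:=R_\tau+\frac L2|\cdot|^2$ are convex and nonnegative. Put $\tilde M:=M+L\,\mathrm{Id}\,dt$. Take a large cube $Q$ centered at zero, and let $k_\tau(t)$ be the sum of $\tilde R_\tau(t,\cdot)$ over the vertices of $2Q$. Then $\tilde R_\tau(t,\cdot)$ is $Ck_\tau(t)$-Lipschitz on $Q$, and $\limsup\int_Tk_\tau\le C|\tilde M|(T)$ for every interval $T$.

By (4), relation (7) holds when $\zeta_\tau=\zeta$ is a step function. The Lipschitz bound extends it to the case where $\zeta_\tau\to\zeta$ uniformly and $\zeta$ is a uniform limit of step functions.

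Next, $g_\tau+L\zeta_\tau\in\partial\tilde R_\tau(t,\zeta_\tau)$, so $|g_\tau|\le C(1+k_\tau)$. The subgradient inequality and (7), applied to $\zeta_\tau+v\mathbf 1_{[0,t]}$, give
$$\limsup\Big\langle v,\int_0^t(g_\tau+L\zeta_\tau)\Big\rangle\le\Big\langle v,\int_0^t\tilde M\zeta\Big\rangle+C|v|^2.$$
Letting $v\to0$ along each ray proves convergence for each $t$. It is uniform by the bound on $g_\tau$, since $\tilde M$ has no atoms. ∎

### 4.2 A random perturbation

Fix $\beta\in(\alpha,1)$ and put $\delta:=(1-\beta)/2$. Let $\theta\colon\mathbb R\to[0,1]$ be Lipschitz, supported in $[0,3]$ and equal to one on $[1,2]$. Let $\xi_{jk}$ be independent random vectors in $\mathbb R^m$ with density $\varrho$ proportional to $\exp(-|\xi|)$. Define
$$\tilde a(t):=\sum_{j\ge0}\ \sum_{k=-1}^{2^j-1}2^{-j\beta}\,\xi_{jk}\,\theta(2^jt-k).$$
Almost surely $\max_k|\xi_{jk}|=O(j)$. So $\tilde a\in C^{\alpha'}$ for every $\alpha'<\beta$, and its law is tight in $X$. It is adapted to the filtration $\mathcal F_s:=\sigma(\xi_{jk}\mid k2^{-j}<s)$.

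Fix any $a_0\in X$ and let $a=a_0+\tilde a$.

**Lemma 4.4** *Let $w(\cdot)$ be an adapted process on $[s,1]$ with $L$-Lipschitz paths. For $t>s$,*
$$\mathbb E\big[\kappa^a_\varepsilon(t,w(t))\,\big|\,\mathcal F_s\big]\le C(t-s)^{-\beta}. \tag{8}$$
*Consequently $Y:=\int_s^t\kappa_\varepsilon^a(t',w(t'))dt'$ satisfies, for every $r\ge1$,*
$$\mathbb E\,Y^r\le C_r(t-s)^{2\delta r},\qquad\mathbb E\exp(rY)\le C_r. \tag{9}$$
*The constants do not depend on $\varepsilon,s,t$ or $w(\cdot)$.*

*Proof.* Fix $t$. For $\sigma>0$, integration by parts gives
$$K_\sigma(z,c):=\int\kappa_\varepsilon(t,z,c+\sigma\xi)\varrho(\xi)d\xi=-\frac1\sigma\int\langle\nabla_cH_\varepsilon(t,z,c+\sigma\xi),\nabla\varrho(\xi)\rangle d\xi.$$
Since $|\nabla\varrho|=\varrho$ a.e., we get $K_\sigma\le L/\sigma$. Lemma 4.2 gives $|\nabla K_\sigma|\le C_0K_\sigma/\sigma$, and hence the Harnack inequality
$$K_\sigma(w')\le\exp\big(C_0|w'-w|/\sigma\big)K_\sigma(w). \tag{10}$$

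Let $k_j:=\lfloor2^jt\rfloor-1$ and $s_j:=k_j2^{-j}\in(t-2^{1-j},t-2^{-j}]$. Let $j_0$ be the least $j$ with $2^{1-j}\le t-s$. For $j\ge j_0$ put
$$E_j:=\mathbb E\big[\kappa_\varepsilon^a(t,w(s_j))\,\big|\,\mathcal F_s\big].$$
We can write $a(t)=a_j+2^{-j\beta}\xi_{jk_j}$, where $\xi_{jk_j}$ is independent of the pair $(a_j,\mathcal F_{s_j})$. For any $\mathcal F_{s_j}$-measurable point $v$, integration in $\xi_{jk_j}$ thus turns $\kappa^a_\varepsilon(t,v)$ into $K_{2^{-j\beta}}(v+(0,a_j))$.

This gives $E_{j_0}\le L2^{j_0\beta}\le C(t-s)^{-\beta}$. For $j>j_0$, apply it to $v=w(s_j)$ and $v=w(s_{j-1})$. These points differ by at most $4L2^{-j}$, so (10) yields
$$E_j\le\exp\big(C2^{-j(1-\beta)}\big)E_{j-1}.$$
The product of these factors converges because $\beta<1$. As $\kappa_\varepsilon$ is bounded and continuous in $w$, letting $j\to\infty$ proves (8).

The rest is Khasminskii's classical argument. Write $Y^k$ as $k!$ times an integral over a simplex, and condition successively. By (8),
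$$\mathbb E\,Y^k\le\frac{C^kk!\,(t-s)^{k(1-\beta)}}{\Gamma(1+k(1-\beta))}.$$
Both bounds in (9) follow. ∎

For $\varepsilon=2^{-j}$, let $Z_j(t,s,w)$ be the flow of $\mathbb J\nabla H^a_\varepsilon$ from time $s$ to time $t$, and write $Z_j(t,w):=Z_j(t,0,w)$. It is smooth in $w$, preserves volume, and has speed at most $L$. By Lemma 4.2,
$$\|DZ_j(t,s,w)^{\pm1}\|\le P_j(t,s,w):=\exp\Big(C_0\int_s^t\big(1+\kappa_\varepsilon^a(t',Z_j(t',s,w))\big)dt'\Big).$$
Put $\Lambda_j(w):=\|P_j(\cdot,0,w)\|_{C^\delta}$. Then
$$\|DZ_j(t,w)-DZ_j(s,w)\|+\int_s^t\big(1+\kappa^a_\varepsilon(t',Z_j(t',w))\big)dt'\le2\Lambda_j(w)(t-s)^\delta. \tag{11}$$
By (9) and Kolmogorov's criterion, all moments of $P_j$ and $\Lambda_j$ are bounded, uniformly in $j$ and in their arguments.

Let $\mathcal A$ be the set of those $a\in X$ that satisfy, for all integers $R,r\ge1$:

- (R1) $\liminf_j\|\Lambda_j\|_{L^r(B_R)}<\infty$.
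- (R2) For all large $j$, $\|DZ_j(t,s,\cdot)\|_{L^r(B_R)}\le2^{3j/r}$ whenever $s\le t$ lie in $2^{-j}\mathbb Z\cap[0,1]$.
- (R3) For all large $j$, $\int_T\kappa^a_{R2^{-j}}(t,w)dt\le2^{-j\delta}$ for every dyadic interval $T$ of length $2^{-j}$ and every $w\in B_R\cap2^{-j}\mathbb Z^N$.

For fixed $j$ these quantities depend continuously on $a$, so $\mathcal A$ is Borel.

For $a=a_0+\tilde a$, condition (R1) holds almost surely by Fatou's lemma. By Markov's inequality, (R2) fails at level $j$ with probability at most $C2^{2j-3j}$. By (9), condition (R3) fails at level $j$ with probability at most $C_k2^{j(N+1-k\delta)}$, for any $k$. The Borel-Cantelli lemma gives $a_0+\tilde a\in\mathcal A$ almost surely, for every $a_0$. Conditioning the law of $\tilde a$ on a compact set of positive mass shows that $\mathcal A$ is prevalent.

### 4.3 The flow and its curvature

Fix $a\in\mathcal A$. The rest of the proof is deterministic.

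*Step 1: uniqueness of the maximizer.* Compare $w$ with a nearest grid point and use (R3) and Lemma 4.2. For every $R$ and all small $\varepsilon=2^{-j}$ we obtain
$$\int_T\omega^a_{R\varepsilon}(t,w)\,dt\le C_R\,\varepsilon^{1+\delta}\qquad\text{for all }w\in B_R\text{ and dyadic }T\text{ with }|T|=\varepsilon. \tag{12}$$
Recall that $-u$ is a component of $h_w$. Summing (12) along a Lipschitz curve therefore gives $\int_0^1\operatorname{diam}S^a(t,w(t))dt\le C\varepsilon^\delta$. This proves part 1.

*Step 2: existence and uniqueness of solutions.* A subsequence of $Z_j(\cdot,w_0)$ converges uniformly to a Lipschitz curve $w$. By Step 1, $S^a(t,w(t))=\{u(t)\}$ a.e. Since $S^a(t,\cdot)$ has closed graph, $\nabla H^a_\varepsilon(t,Z_j(t,w_0))\to h_w(t,w(t),u(t))$ a.e. along this subsequence. So $(w,u)$ solves (3).

Now let $w$ be any solution starting in a given ball. We compare it with the smooth flows, adapting an argument of Shaposhnikov [17]. Put $t_i=i\varepsilon$. On $[t_i,t_{i+1}]$, the velocities of $w$ and of $Z_j(\cdot,t_i,w(t_i))$ differ by at most $\omega^a_{(L+1)\varepsilon}(t,w(t_i))$. By (12),
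$$|Z_j(t_{i+1},t_i,w(t_i))-w(t_{i+1})|\le C\varepsilon^{1+\delta}.$$
Let $r>N$. By (R2) and Morrey's inequality, $Z_j(t_k,t_{i+1},\cdot)$ is $(1-N/r)$-Hölder on a large ball, with constant $C\varepsilon^{-3/r}$. Telescoping the points $Z_j(t_k,t_i,w(t_i))$, $0\le i\le k$, gives
$$|Z_j(t_k,w(0))-w(t_k)|\le C\varepsilon^{(1+\delta)(1-N/r)-1-3/r}.$$
The exponent is positive for large $r$. Hence the solution is unique, and $Z_j\to Z$ locally uniformly.

By (R1), $Z(t,\cdot)\in W^{1,r}_{\rm loc}$ for all $r$. Weak continuity of Jacobians gives $\det DZ(t,\cdot)=1$ a.e. By (R1) and volume preservation, a subsequence of the inverses of $Z_j(t,\cdot)$ is equicontinuous on any given ball. So $Z(t,\cdot)$ is injective. Being continuous and at bounded distance from the identity, it is a homeomorphism. This proves part 2.

*Step 3: differentiability.* Fix $r>N$ and a large ball. Let $\Lambda$ be a weak $L^r$ limit of a subsequence of the $\Lambda_j$ on that ball. By (11),
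$$\|DZ(t,\cdot)-DZ(s,\cdot)\|\le2|t-s|^\delta\Lambda\quad\text{a.e.}$$
Almost every $w_0$ is a Lebesgue point of $\Lambda$ and $\Lambda^r$ at which, for all rational $t$, the map $Z(t,\cdot)$ is differentiable with Jacobian one. For such $w_0$ put
$$Z^\tau(t,\zeta):=\tau^{-1}\big(Z(t,w_0+\tau\zeta)-Z(t,w_0)\big).$$
Morrey's inequality gives $|Z^\tau(t,\zeta)-Z^\tau(s,\zeta)|\le C|t-s|^\delta|\zeta|$ when $\tau|\zeta|$ is small. Therefore $Z^\tau(t,\zeta)\to W(t)\zeta$ uniformly on compact sets, with $W$ continuous and $\det W=1$.

*Step 4: the curvature measure.* We differentiate the Hessian measure across trajectories. Linearized equations with measure coefficients appear for $BV$ flows in [2], where differentiability holds in measure.

Let $\mu:=dt\otimes D_w^2(H^a+\frac L2|w|^2)$, a positive semidefinite Radon measure on $[0,1]\times\mathbb R^N$. Let $\hat\mu$ be its image under the inverse of the homeomorphism $\Theta(t,w):=(t,Z(t,w))$. For relatively open intervals $T$ and open balls $E$ well inside our large ball,
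$$\operatorname{tr}\hat\mu(T\times E)\le C|T|^\delta\int_E\Lambda. \tag{13}$$
To see this, test the mollification of $\operatorname{tr}\mu$ against a continuous function with values in $[0,1]$ and compact support in $\Theta(T\times E)$. Change variables by $Z_j$, use Lemma 4.2 and (11), and let $j\to\infty$.

Let $\hat\mu^\tau$ be $\tau^{-N}$ times the image of $\hat\mu$ under $(t,w)\mapsto(t,(w-w_0)/\tau)$. Apply the Lebesgue differentiation theorem to the measures $E\mapsto\int_{[0,1]\times E}\chi(t)\,d\hat\mu$, with $\chi$ in a countable dense subset of $C([0,1])$ containing $1$. For a.e. $w_0$ it gives
$$\hat\mu^\tau\rightharpoonup\tilde M(dt)\otimes d\zeta$$
with a finite measure $\tilde M$. By (13), $\tilde M$ has no atoms.

Let $\mu^\tau$ be the image of $\hat\mu^\tau$ under $(t,\zeta)\mapsto(t,Z^\tau(t,\zeta))$. By construction, $\mu^\tau=dt\otimes D^2_\zeta\tilde R_\tau$, where $\tilde R_\tau=R_\tau+\frac L2|\zeta|^2$ is computed along $Z(\cdot,w_0)$. Given $R$, Step 3 and Brouwer's theorem provide $R'$ such that $Z^\tau(t,B_{R'})\supset B_R$ for all $t$ and small $\tau$. By injectivity, the preimage of $B_R$ lies in $B_{R'}$. We can thus pass to the limit against compactly supported test functions. Since $\det W=1$,
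$$\mu^\tau\rightharpoonup\tilde M(dt)\otimes d\zeta.$$

For continuous $\chi\ge0$, the convex functions $F_\tau:=\int\chi(t)\tilde R_\tau(t,\cdot)dt$ are nonnegative and vanish at zero. Their Hessians converge weakly to the constant matrix $\int\chi\,d\tilde M$. By Lemma 4.1 they are locally equi-Lipschitz, so $F_\tau(\zeta)\to\frac12(\int\chi\,d\tilde M)\zeta\zeta$. As $\tilde R_\tau\ge0$ and $\tilde M$ has no atoms, the same holds for indicators of intervals. This is (4) with $M=\tilde M-L\,\mathrm{Id}\,dt$.

Finally, apply Lemma 4.3 to $\zeta_\tau=Z^\tau(\cdot,\zeta_0)$, for which $\dot\zeta_\tau=\mathbb Jg_\tau$. It gives $dW=\mathbb JMW$. ∎

## 5 Proof of Theorem 3.2

### 5.1 Nondegeneracy

For $I_2\subset A\subset I$, define a map of $\mathbb R^N\times\mathbb R^A$ into itself by
$$\Sigma_A(w_0,\lambda):=\Big(x_0,\ -p(1)-\nabla\varphi(x(1))-\sum_{i\in A}\lambda_i\nabla\psi_i(x(1)),\ c,\ \psi_A(x(1))\Big),$$
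where $w_0=(x_0,p_0,c)$ and $(x(t),p(t),c)=Z(t,w_0)$. Each extremal with active set $A$ is determined by a preimage of $(x_0,b,c,e_A)$.

By Theorem 3.1, $\Sigma_A$ is continuous and lies in $W^{1,r}_{\rm loc}$ with $r$ greater than the dimension. Such maps send null sets to null sets and satisfy the area formula [14]:
$$\int_E|\det D\Sigma_A|=\int\#\big(E\cap\Sigma_A^{-1}(v)\big)\,dv\qquad\text{for measurable }E.$$
So almost every $v$ has finitely many preimages in each ball. Moreover, for almost every $v$, at each preimage part 3 of Theorem 3.1 applies, all $\lambda_i$ with $i\in A$ are nonzero, and $D\Sigma_A$ is invertible. Since $dW=\mathbb JMW$, the kernel of $D\Sigma_A$ corresponds exactly to the solutions of (5), (6). There are finitely many sets $A$, so the first two claims of part 1 follow.

Let $I=\emptyset$ and fix $x_0,c$. Then $x(\cdot)$ is bounded independently of $p_0$, and $|p(t)|\ge|p_0|/C-C$. Thus $p_0\mapsto p(t)+t\nabla\varphi(x(1))$, $t\in[0,1]$, is a proper homotopy starting at the identity. Its final map has degree one, and each of the finitely many preimages of $-b$ has local degree $\pm1$. Their number is odd.

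### 5.2 The second-order conditions

Fix a nondegenerate extremal.

**Lemma 5.1** *The map $q\mapsto\Psi y(1)$ is onto $\mathbb R^A$. The form $\Omega|_{\mathcal C}$ has trivial kernel and finite index, and it is coercive if it is nonnegative.*

*Proof.* By (5), $|y(t)-y(s)|\le C\|q\|\,|M|([s,t])^{1/2}$. So $q\mapsto y$ is compact from $\mathcal Q$ to $C([0,1];\mathbb R^n)$, and $\Omega$ is a compact perturbation of $\|q\|^2$. It therefore suffices to prove surjectivity and triviality of the kernel.

Suppose that $q\in\mathcal C$ and $\nu\in\mathbb R^A$ satisfy
$$\Omega(q,q')+\langle\nu,\Psi y'(1)\rangle=0\qquad\text{for all }q'\in\mathcal Q,$$
where $y'$ corresponds to $q'$. Let $\tilde q$ solve $-d\tilde q=M_{xx}y+M_{xp}\tilde q$ with $-\tilde q(1)=\Phi''y(1)+\Psi^T\nu$. Since $d\langle\tilde q,y'\rangle=M_{pp}\tilde qq'-M_{xx}yy'$, the assumption reads $\int M_{pp}(q-\tilde q)q'=0$ for all $q'$. Hence $q=\tilde q$ in $\mathcal Q$, and $(y,\tilde q,\nu)$ solves (5), (6). So $q=0$ and $\nu=0$, which proves both claims. ∎

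The lemma gives (b)⇒(c). The estimate $\|x_u-\bar x\|_\infty\le C\|u-\bar u\|_1$ gives (d)⇒(a).

For the two remaining implications, put $\mathcal L(u):=J(u)+\sum_i\lambda_i\psi_i(x_u(1))$. Let $x_u=\bar x+\tau y$, let $q$ be continuous, and set $\zeta=(y,q,0)$. Substitute
$$\ell+\langle a+c,u\rangle=\langle\bar p+\tau q,\dot x_u\rangle-h^a(t,\bar w+\tau\zeta,u)$$
into the cost and integrate $\frac d{dt}\langle\bar p,y\rangle$. This gives
$$\frac{\mathcal L(u)-\mathcal L(\bar u)}{\tau^2}=\frac12\Phi''y(1)y(1)+o(1)|y(1)|^2+\int_0^1\big(\langle q,\dot y\rangle-R_\tau(t,\zeta)+d_\tau\big)dt, \tag{14}$$
where $o(1)\to0$ as $\tau y(1)\to0$, and
$$d_\tau:=\tau^{-2}\big(H^a(t,\bar w+\tau\zeta)-h^a(t,\bar w+\tau\zeta,u)\big)\ge0.$$
For continuous $y$ of bounded variation, define
$$\mathcal E(y,q):=\frac12\Phi''y(1)y(1)+\int_0^1\langle q,dy\rangle-\frac12\int_0^1M\zeta\zeta.$$
If (5) holds, then $\mathcal E(y,q)=\frac12\Omega(q)$.

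*Proof of (a)⇒(b).* As $\mathcal C$ has finite codimension, continuous functions are dense in it. Let $q\in\mathcal C$ be continuous. By Lemma 5.1 there are continuous $q_i$, $i\in A$, such that the vectors $\Psi y_i(1)$ form the canonical basis of $\mathbb R^A$.

For $s$ in the closed unit ball of $\mathbb R^A$, put $q^s=q+\sum s_iq_i$ and $\zeta^s=(y^s,q^s,0)$, with $y^s$ given by (5). Choose Lipschitz functions $\zeta^s_\tau=(y_\tau^s,q_\tau^s,0)$, affine in $s$, that converge uniformly to $\zeta^s$. By part 1 of Theorem 3.1, $S^a(t,\bar w+\tau\zeta^s_\tau)=\{u^s_\tau(t)\}$ a.e. Since $S^a(t,\cdot)$ has closed graph, $s\mapsto u_\tau^s$ is continuous into $L^1$. Write the corresponding trajectory as $\bar x+\tau\hat y_\tau^s$.

Let $\tau\to0$ and $s_\tau\to s$, and omit the superscript $s_\tau$. Lemma 4.3 gives $\|u_\tau-\bar u\|_1=O(\tau)$. The derivative of $\hat y_\tau$ equals the $p$-component of $g_\tau$ up to $O(|\hat y_\tau-y_\tau|)$. By Lemma 4.3, (5) and Gronwall's lemma, $\hat y_\tau\to y^s$ uniformly.

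Use (14) with $\hat\zeta_\tau=(\hat y_\tau,q_\tau,0)$. Taylor's formula for $h^a(t,\cdot,u_\tau)$ gives
$$d_\tau=R_\tau(t,\hat\zeta_\tau)-R_\tau(t,\zeta_\tau)-\langle g_\tau,\hat\zeta_\tau-\zeta_\tau\rangle+O(|\hat\zeta_\tau-\zeta_\tau|^2).$$
Its integral tends to zero by Lemma 4.3. Hence
$$\tau^{-2}\big(\mathcal L(u_\tau)-\mathcal L(\bar u)\big)\to\tfrac12\Omega(q^s).$$

The convergence of $\hat y_\tau$ also shows that the continuous maps
$$s\mapsto\tau^{-1}\big(\psi_A(\bar x(1)+\tau\hat y^s_\tau(1))-e_A\big)$$
tend uniformly to the identity. By Brouwer's theorem they have zeros $s_\tau\to0$. The corresponding controls are feasible for small $\tau$, and $\mathcal L(u_\tau)-\mathcal L(\bar u)=J(u_\tau)-J(\bar u)\ge0$. Thus $\Omega(q)\ge0$. ∎

*Proof of (c)⇒(d).* For $u\in\mathcal U$ put
$$\Delta_u(t):=H^a(t,\bar w(t))-h^a(t,\bar w(t),u(t))\ge0,\qquad D(u):=\int_0^1\Delta_u.$$
Let $k_\sigma(t):=\sum_{v\in\{-1,1\}^m}R_\sigma(t,(0,0,v))$. Each term is nonnegative, and the definition of $R_\sigma$ gives
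$$\sigma|u(t)-\bar u(t)|\le\Delta_u(t)+\sigma^2k_\sigma(t)\qquad(\sigma>0). \tag{15}$$
By (4) and the bound $k_\sigma\le C/\sigma$, we have $\sup_\sigma\int k_\sigma<\infty$. Optimizing over $\sigma$ yields $\|u-\bar u\|_1^2\le CD(u)$.

Suppose that (d) fails. Then there are feasible $(x_j,u_j)$ with $\|x_j-\bar x\|_\infty\to0$, $\tau_j:=D(u_j)^{1/2}>0$, and
$$\mathcal L(u_j)-\mathcal L(\bar u)+\sum_{i\in A\cap I_1}\lambda_i\big(e_i-\psi_i(x_j(1))\big)=J(u_j)-J(\bar u)\le\tau_j^2/j. \tag{16}$$
The terms of the sum are nonnegative. Identity (14) with $q=0$ and the Lipschitz property of $h_x$ give
$$\mathcal L(u_j)-\mathcal L(\bar u)=\tau_j^2+O\big(\tau_j\|x_j-\bar x\|_\infty\big).$$
Hence $\tau_j$ is comparable to $\|x_j-\bar x\|_\infty$, and in particular $\tau_j\to0$.

The functions $y_j:=(x_j-\bar x)/\tau_j$ satisfy $|\dot y_j|\le C(1+|u_j-\bar u|/\tau_j)$. For any $K>0$ and any interval $T$, inequality (15) with $\sigma=K\tau_j$ gives
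$$\limsup_j\int_T|\dot y_j|\le C\big(|T|+K^{-1}+K|M|(T)\big).$$
Since $M$ has no atoms, a subsequence converges uniformly to a continuous function $y\ne0$ of bounded variation, with $y(0)=0$.

By (14), (16) and Lemma 4.3, $\mathcal E(y,q)\le0$ for every continuous $q$. The sum in (16) is $O(\tau_j^2)$ and its coefficients are positive. Together with the equality constraints, this gives $\Psi y(1)=0$. Now
$$\mathcal E(y,q)=\mathcal E(y,0)+\int_0^1\langle q,dy-M_{px}y\rangle-\frac12\|q\|^2$$
is bounded above, so its linear part is bounded in the norm of $\mathcal Q$. By the Riesz theorem, $dy-M_{px}y=M_{pp}\bar q$ for some $\bar q\in\mathcal Q$. Then $\bar q\in\mathcal C\setminus\{0\}$ and $\frac12\Omega(\bar q)=\sup_q\mathcal E(y,q)\le0$. This contradicts (c). ∎

### 5.3 Normality, existence and uniqueness

Let $I_2=\emptyset$. For $O$ in a countable base of open sets of $\mathcal U\subset L^1$, let $V_O(\pi)$ be the infimum of $J$ over the feasible controls in $O$. Let $V(\pi)$ be the value of the relaxed problem, in which the pair of velocity and running cost is replaced by convex combinations of $n+2$ of its values.

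These functions are Lebesgue measurable, because their strict sublevel sets are projections of Borel sets. They are concave in $b$ and nonincreasing in each $e_i$. A coordinatewise monotone function is differentiable almost everywhere on the set where it is finite [5]. So for a.e. $\pi$, each of these functions either equals $+\infty$ or is differentiable in $b$ and in $e$. Fix such a $\pi$.

Let $(\bar x,\bar u)$ be a local minimizer, and choose $O\ni\bar u$ on which it is optimal. Every $u\in O$ is feasible for the right-hand side $e+\psi(x_u(1))-\psi(\bar x(1))$. Therefore $\bar u$ minimizes
$$J(u)-V_O\big(x_0,b,c,e+\psi(x_u(1))-\psi(\bar x(1))\big)$$
over $O$, with a free endpoint. The proof of the free-endpoint maximum principle by needle variations only needs the terminal cost to be differentiable at $\bar x(1)$. It yields (3) and the transversality condition with $\lambda=-\nabla_eV_O(\pi)\ge0$. If constraint $i$ is inactive, a small decrease of $e_i$ leaves $V_O$ unchanged, so $\lambda_i=0$. Thus we have an extremal.

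If (P) is feasible, the relaxed problem has a minimizer, by compactness of the set of relaxed trajectories [19, Ch. 2]. The same argument applies to every relaxed minimizer, with $\lambda=-\nabla_eV(\pi)$. It shows that the controls carrying positive weight lie in $S^a(t,w(t))$ for a Lipschitz curve $w$. By part 1 of Theorem 3.1 they coincide. So the relaxed minimizers are ordinary processes, and they are exactly the global minimizers of (P).

All of them have the endpoint $x(1)=\nabla_bV(\pi)$ and the same multiplier $\lambda$. Hence they have the same $w(1)$. Since $Z(1,\cdot)$ is injective, they coincide. ∎

## 6 Proof of Theorem 3.3

The $j$-th term of $a_*$ has $C^\alpha$ seminorm at most $2^{-j^2(1-\alpha)}$. So $a_*\in C^\alpha$ for all $\alpha<1$.

Let $T_j(t)$ be the dyadic interval of length $2^{-j^2-1}$ containing $t$. On it, the sum of the first $j$ terms is affine, with slope $\sum_{i\le j}\pm i^{-1/2}$. The remaining terms add up to $o(|T_j|)$. The signs are independent and symmetric under Lebesgue measure. Since $\sum1/i=\infty$, for a.e. $t$ the slopes are unbounded above and below. Their increments tend to zero, so they cluster at every real number.

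Let $a$ be Lipschitz and put $g:=a_*+a$. For a.e. $t$ the slopes cluster at $-\dot a(t)$, so
$$\liminf_j\,|T_j(t)|^{-1}\operatorname{osc}_{T_j(t)}g=0.$$
The image of Lebesgue measure under $g$ thus has infinite upper density at $g(t)$ for a.e. $t$. It is therefore singular. Hence the nondecreasing rearrangement $g^*$ maps a set of full measure into a null set, and $(g^*)'=0$ a.e. By [16], $g=g^*\circ\sigma$ for a measure-preserving map $\sigma$ of $[0,1]$.

Take $r\in(0,1)$ with $(g^*)'(r)=0$, and suppose that
$$x_0+b+c=1-2r-g^*(r). \tag{17}$$
For $\bar u:=\operatorname{sign}(r-\sigma)$ we have $\bar x(1)=x_0+2r-1$. A direct computation gives, for all $u\in\mathcal U$,
$$J(u)-J(\bar u)=\int_0^1|g-g^*(r)|\,|u-\bar u|\,dt+\frac12\Big(\int_0^1(u-\bar u)\,dt\Big)^2.$$
So $\bar u$ is a global minimizer. Reverse its sign on $\{|\sigma-r|<\varepsilon\}$. The resulting control satisfies $\|u-\bar u\|_1=4\varepsilon$, whereas
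$$J(u)-J(\bar u)=2\int_{r-\varepsilon}^{r+\varepsilon}|g^*(s)-g^*(r)|\,ds=o(\varepsilon^2).$$
Quadratic growth fails.

As a function of $r$, the right-hand side of (17) is monotone and expands distances by a factor of at least two. Its values at the admissible $r$ therefore fill a set of measure at least two. The corresponding set of $(x_0,b,c)$ has positive measure. ∎

## References

[1] A. A. Agrachev and M. Motta, *Second order optimality conditions for piecewise regular extremals in optimal control*, arXiv:2607.10434, 2026.

[2] S. Bianchini and N. De Nitti, *Differentiability in measure of the flow associated with a nearly incompressible BV vector field*, Arch. Ration. Mech. Anal., 246 (2022), pp. 659–734.

[3] A. Bressan, M. Mazzola and K. T. Nguyen, *Generic uniqueness and conjugate points for optimal control problems*, arXiv:2501.10572, 2025.

[4] R. Catellier and M. Gubinelli, *Averaging along irregular curves and regularisation of ODEs*, Stochastic Process. Appl., 126 (2016), pp. 2323–2366.

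[5] Y. Chabrillac and J.-P. Crouzeix, *Continuity and differentiability properties of monotone real functions of several real variables*, Math. Programming Stud., 30 (1987), pp. 1–16.

[6] C. Christof and G. Wachsmuth, *No-gap second-order conditions via a directional curvature functional*, SIAM J. Optim., 28 (2018), pp. 2097–2130.

[7] A. M. Davie, *Uniqueness of solutions of stochastic differential equations*, Int. Math. Res. Not., (2007), Art. ID rnm124.

[8] A. Domínguez Corella and G. Wachsmuth, *Stability and genericity of bang-bang controls in affine problems*, arXiv:2307.05418, 2023.

[9] D. Drusvyatskiy, A. D. Ioffe and A. S. Lewis, *Generic minimizing behavior in semialgebraic optimization*, SIAM J. Optim., 26 (2016), pp. 513–534.

[10] L. Galeati and M. Gubinelli, *Noiseless regularisation by noise*, Rev. Mat. Iberoam., 38 (2022), pp. 433–502.

[11] D. Hoehener, *Geometric approach to second-order sufficient optimality conditions in optimal control*, preprint hal-00753004, 2012.

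[12] B. R. Hunt, T. Sauer and J. A. Yorke, *Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces*, Bull. Amer. Math. Soc., 27 (1992), pp. 217–238.

[13] I. Kupka, *The ubiquity of Fuller's phenomenon*, in Nonlinear Controllability and Optimal Control, Dekker, New York, 1990, pp. 313–350.

[14] M. Marcus and V. J. Mizel, *Transformations by functions in Sobolev spaces and lower semicontinuity for parametric variational problems*, Bull. Amer. Math. Soc., 79 (1973), pp. 790–795.

[15] A. A. Milyutin and N. P. Osmolovskii, *Calculus of Variations and Optimal Control*, American Mathematical Society, Providence, RI, 1998.

[16] J. V. Ryff, *Measure preserving transformations and rearrangements*, J. Math. Anal. Appl., 31 (1970), pp. 449–458.

[17] A. V. Shaposhnikov, *Some remarks on Davie's uniqueness theorem*, Proc. Edinb. Math. Soc., 59 (2016), pp. 1019–1035.

[18] J. E. Spingarn and R. T. Rockafellar, *The generic nature of optimality conditions in nonlinear programming*, Math. Oper. Res., 4 (1979), pp. 425–430.

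[19] R. Vinter, *Optimal Control*, Birkhäuser, Boston, MA, 2000.

[20] A. J. Zaslavski, *Generic well-posedness of optimal control problems without convexity assumptions*, SIAM J. Control Optim., 39 (2000), pp. 250–280.
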